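# A short proof of the characterization of the Hill numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leinster proved that a positive function of finite probability distributions is symmetric, absence-invariant, continuous in positive probabilities, normalized and modular-monotone, and satisfies the replication principle, if and only if it is a Hill number $D_q$ with $q\in[-\infty,\infty]$. We give a short, self-contained proof. Its main step shows that of any two such functions, one is at least as large as the other on all positive rational distributions. The theorem then follows from the connectedness of $[-\infty,\infty]$. No functional equation is solved and no theory of means is used.

## Introduction

Why should the diversity of a community be measured by a Hill number [3], and not by some other function of the relative abundances of its species? The central characterization theorem of Leinster's book *Entropy and Diversity* gives an answer: six natural requirements leave no alternative ([7], Theorem 7.4.3).

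The statement is elementary, but the proof in [7] is long. A measure satisfying the six requirements is shown to be multiplicative, its set of values is analysed, and it is converted into a value measure and then into a weighted mean. Weighted means are reduced to unweighted ones. The strictly increasing unweighted means are shown to be quasiarithmetic and are identified using Cauchy's functional equation. The remaining ones need a separate tensor power argument. Altogether this draws on Sections 1.1, 1.3, 7.3 and 7.4 of [7] and most of Chapter 5.

The proof below omits all of these steps. Instead of deriving a formula for one unknown measure, it compares two of them, and shows:

> *Two diversity measures satisfying the axioms never cross.*

The reason is as follows. Among communities whose species have only two given sizes, the axioms force a single ranking, which every measure must respect. On the other hand, a discrepancy between two measures can be magnified by repeatedly pooling communities. Discrepancies in both directions would produce two communities of this special kind that the two measures rank in opposite ways.

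The Hill numbers form a continuous path from the largest possible measure, $D_{-\infty}$, to the smallest, $D_\infty$. A measure that crosses none of them must therefore lie on the path. This argument treats all orders at once, including $q=0$, $1$ and $\pm\infty$.

We state the theorem and check its easy half in Section 1. Section 2 contains three short lemmas, Section 3 the non-crossing argument, and Section 4 the deduction of the theorem. Earlier work is discussed in Remark 4.2.

## 1. The Hill numbers and the axioms

For $n\ge1$, let $\Delta_n$ be the set of probability distributions $\mathbf p=(p_1,\dots,p_n)$, and let $\Delta_n^\circ$ consist of those with every $p_i>0$. Put $\mathbf u_n=(1/n,\dots,1/n)$. A distribution is **positive rational** if all its coordinates are positive rational numbers.

The **composite** of $\mathbf w\in\Delta_n$ with $\mathbf p^1\in\Delta_{k_1},\dots,\mathbf p^n\in\Delta_{k_n}$ is
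$$
\mathbf w\circ(\mathbf p^1,\dots,\mathbf p^n)=(w_1p^1_1,\dots,w_1p^1_{k_1},\ \dots,\ w_np^n_1,\dots,w_np^n_{k_n}).
$$
It describes $n$ islands with no species in common, where island $i$ has relative population $w_i$ and species distribution $\mathbf p^i$. We abbreviate $\mathbf w\circ(\mathbf p,\dots,\mathbf p)$ to $\mathbf w\otimes\mathbf p$.

**Definition 1.1.** A **diversity measure** is a sequence of functions $\bigl(D\colon\Delta_n\to(0,\infty)\bigr)_{n\ge1}$. Following [7], we say that $D$:

- is **symmetric** if permuting the coordinates of $\mathbf p$ does not change $D(\mathbf p)$;
- is **absence-invariant** if deleting a zero coordinate of $\mathbf p$ does not change $D(\mathbf p)$;
- is **continuous in positive probabilities** if its restriction to each $\Delta_n^\circ$ is continuous;
- is **normalized** if $D(\mathbf u_1)=1$;
- is **modular-monotone** if
$$D\bigl(\mathbf w\circ(\mathbf p^1,\dots,\mathbf p^n)\bigr)\le D\bigl(\mathbf w\circ(\tilde{\mathbf p}^1,\dots,\tilde{\mathbf p}^n)\bigr)$$
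whenever $D(\mathbf p^i)\le D(\tilde{\mathbf p}^i)$ for all $i$, where $\mathbf p^i$ and $\tilde{\mathbf p}^i$ may have different lengths;
- satisfies the **replication principle** if $D(\mathbf u_n\otimes\mathbf p)=nD(\mathbf p)$ for all $n$ and $\mathbf p$.

**Definition 1.2.** The **Hill number** of real order $q\neq1$ is
$$
D_q(\mathbf p)=\Bigl(\sum_i p_i^q\Bigr)^{1/(1-q)}.
$$
For the other orders,
$$
D_{-\infty}(\mathbf p)=1/\min_i p_i,\qquad D_1(\mathbf p)=\prod_i p_i^{-p_i},\qquad D_\infty(\mathbf p)=1/\max_i p_i .
$$
In each formula, $i$ runs over the indices with $p_i>0$.

**Theorem 1.3 (Leinster).** *For a diversity measure $D$, these two conditions are equivalent:*

*(i) $D$ has all six properties in Definition 1.1;*

*(ii) $D=D_q$ for some $q\in[-\infty,\infty]$.*

The next lemma shows that (ii) implies (i). It is standard, and it is all that we need to know about the Hill numbers.

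**Lemma 1.4.** *Each $D_q$ has all six properties. For each fixed $\mathbf p$, the function $q\mapsto D_q(\mathbf p)$ is continuous on $[-\infty,\infty]$.*

**Proof.** The first four properties are visible from the formulas. Put $d_i=D_q(\mathbf p^i)$. Substituting into Definition 1.2 shows that $D_q\bigl(\mathbf w\circ(\mathbf p^1,\dots,\mathbf p^n)\bigr)$ is equal to
$$
\sigma_q(\mathbf w,\mathbf d)=
\begin{cases}
\bigl(\sum_i w_i^q d_i^{1-q}\bigr)^{1/(1-q)}&\text{if } q\ne1,\pm\infty,\\
\max_i d_i/w_i&\text{if } q=-\infty,\\
\prod_i (d_i/w_i)^{w_i}&\text{if } q=1,\\
\min_i d_i/w_i&\text{if } q=\infty,
\end{cases}
\tag{1}
$$
where $i$ runs over the indices with $w_i>0$. Each expression is nondecreasing in every $d_i$, and equals $nd$ when $\mathbf w=\mathbf u_n$ and all $d_i=d$. This gives modular-monotonicity and replication.

For continuity in $q$, delete any zero coordinates, so that $\mathbf p\in\Delta_n^\circ$. The function $g(q)=\log\sum_i p_i^q$ is smooth, and $\log D_q(\mathbf p)=g(q)/(1-q)$ for real $q\neq1$. Since $g(1)=0$, the limit at $q=1$ is $-g'(1)=\log D_1(\mathbf p)$. The limits at $\pm\infty$ are also correct, because $g(q)$ is within $\log n$ of $q\log\max_i p_i$ when $q>0$, and within $\log n$ of $q\log\min_i p_i$ when $q<0$. $\square$

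## 2. Effective species size

Two of the axioms will be needed only in the last lines of the proof. So let us call a diversity measure **admissible** if it is symmetric, normalized and modular-monotone and satisfies the replication principle. An admissible $D$ has $D(\mathbf u_n)=D(\mathbf u_n\otimes\mathbf u_1)=n$ for all $n$.

Our first lemma bounds the diversity of a group of islands in terms of its least and most diverse members.

**Lemma 2.1.** *If $D$ is admissible, then for all $\mathbf w\in\Delta_n$ and all distributions $\mathbf p^1,\dots,\mathbf p^n$,*
$$
D(\mathbf w)\min_i D(\mathbf p^i)\ \le\ D\bigl(\mathbf w\circ(\mathbf p^1,\dots,\mathbf p^n)\bigr)\ \le\ D(\mathbf w)\max_i D(\mathbf p^i).
$$

**Proof.** Write $\mathbf p$ for the composite. Let $a$ and $b$ be positive integers with $a/b\le\min_i D(\mathbf p^i)$. Then $D(\mathbf u_a)=a\le bD(\mathbf p^i)=D(\mathbf u_b\otimes\mathbf p^i)$ for each $i$, so modular-monotonicity gives
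$$
D\bigl(\mathbf w\circ(\mathbf u_a,\dots,\mathbf u_a)\bigr)\le D\bigl(\mathbf w\circ(\mathbf u_b\otimes\mathbf p^1,\dots,\mathbf u_b\otimes\mathbf p^n)\bigr).
$$
These two distributions are permutations of $\mathbf u_a\otimes\mathbf w$ and $\mathbf u_b\otimes\mathbf p$. Hence $aD(\mathbf w)\le bD(\mathbf p)$, by symmetry and replication. Letting $a/b$ tend to $\min_i D(\mathbf p^i)$ proves the lower bound. If instead $a/b\ge\max_i D(\mathbf p^i)$, then every inequality is reversed, and the upper bound follows. $\square$

It will help to count individuals. A **community** is a nonempty finite list $\mathbf x=(x_1,\dots,x_k)$ of positive integers, the sizes of its species. Its **population** is $|\mathbf x|=\sum_j x_j$, and its distribution is $\mathbf x/|\mathbf x|$.

**Definition 2.2.** The **effective species size** of a community $\mathbf x$, according to an admissible measure $D$, is
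$$
S_D(\mathbf x)=\frac{|\mathbf x|}{D(\mathbf x/|\mathbf x|)}.
$$

For example, $D_0$ gives the average size of a species, while $D_{-\infty}$ and $D_\infty$ give the smallest and largest sizes.

By normalization, a one-species community $(h)$ has effective species size $h$. Write $m*\mathbf x$ for the concatenation of $m\geq1$ copies of $\mathbf x$. By replication, passing from $\mathbf x$ to $m*\mathbf x$ multiplies both population and diversity by $m$, so
$$
S_D(m*\mathbf x)=S_D(\mathbf x).\tag{2}
$$
This lets us pool communities in any rational proportions.

**Lemma 2.3 (Pooling).** *Let $\mathbf r\in\Delta_n$ be positive rational, and let $\mathbf x^1,\dots,\mathbf x^n$ be communities. There is a community $\mathbf x$, formed by concatenating copies of $\mathbf x^1,\dots,\mathbf x^n$, such that for every admissible $D$,*
$$
\min_i\frac{S_D(\mathbf x^i)}{r_iD(\mathbf r)}\ \le\ S_D(\mathbf x)\ \le\ \max_i\frac{S_D(\mathbf x^i)}{r_iD(\mathbf r)}.
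$$

**Proof.** Choose a positive integer $N$ such that each $m_i=Nr_i/|\mathbf x^i|$ is an integer. The community $m_i*\mathbf x^i$ has population $Nr_i$. By (2), its distribution $\mathbf p^i$ satisfies $D(\mathbf p^i)=Nr_i/S_D(\mathbf x^i)$.

Let $\mathbf x$ be the concatenation of $m_1*\mathbf x^1,\dots,m_n*\mathbf x^n$. It has population $N$ and distribution $\mathbf r\circ(\mathbf p^1,\dots,\mathbf p^n)$. By Lemma 2.1,
$$
D(\mathbf r)\min_i\frac{Nr_i}{S_D(\mathbf x^i)}\ \le\ \frac N{S_D(\mathbf x)}\ \le\ D(\mathbf r)\max_i\frac{Nr_i}{S_D(\mathbf x^i)}.
$$
Now divide by $N$ and take reciprocals. $\square$

For an integer $h\ge2$, let $T_h$ be the set of communities in which every species has size $1$ or $h$. No two admissible measures rank a pair of these in opposite ways.

**Lemma 2.4.** *Let $\mathbf x,\mathbf y\in T_h$. Then either $S_D(\mathbf x)\le S_D(\mathbf y)$ for every admissible $D$, or $S_D(\mathbf y)\le S_D(\mathbf x)$ for every admissible $D$.*

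**Proof.** By (2), we may replace $\mathbf x$ and $\mathbf y$ by $|\mathbf y|*\mathbf x$ and $|\mathbf x|*\mathbf y$, and so assume that their populations are equal. Say that $\mathbf x$ has no more species of size $h$ than $\mathbf y$ has. Then, up to order, $\mathbf x$ is obtained from $\mathbf y$ by splitting some species of size $h$ into $h$ species of size $1$ each.

In other words, $\mathbf x/|\mathbf x|$ is a permutation of a composite of $\mathbf y/|\mathbf y|$ with copies of $\mathbf u_1$ and $\mathbf u_h$. For any admissible $D$, both $D(\mathbf u_1)$ and $D(\mathbf u_h)$ are at least $1$, so Lemma 2.1 gives $D(\mathbf x/|\mathbf x|)\ge D(\mathbf y/|\mathbf y|)$. Hence $S_D(\mathbf x)\le S_D(\mathbf y)$. $\square$

## 3. Diversity measures never cross

Suppose that one admissible measure exceeds another at a single positive rational distribution $\mathbf r$. We show that pooling repeatedly in the proportions $\mathbf r$ drives their effective species sizes to opposite sides of any sufficiently large integer $K$, using only species of sizes $1$ and $K^2$.

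For instance, take the community with one species of size $K^2$ and $K$ species of size $1$. Its effective species size is $K$ according to $D_0$, but $K^2-K+1$ according to $D_2$.

**Lemma 3.1.** *Let $D$ and $E$ be admissible, and suppose that $D(\mathbf r)>E(\mathbf r)$ for some positive rational $\mathbf r$. Then for every sufficiently large integer $K$, there is a community $\mathbf x\in T_{K^2}$ such that*
$$
S_D(\mathbf x)\le K<S_E(\mathbf x).
$$

**Proof.** Put $\theta=D(\mathbf r)/E(\mathbf r)>1$ and $c_i=r_iD(\mathbf r)$. Choose $C>1$ such that $1/C\le c_i\le C$ for all $i$, and then an integer $k\ge1$ such that $\theta^k>C$. Let $K$ be any integer with $K\ge C^{k+1}$.

For real $t\ge1$, define
$$
F(t)=\frac1t\,\sup\bigl\{S_E(\mathbf x):\mathbf x\in T_{K^2},\ S_D(\mathbf x)\le t\bigr\}\in(0,\infty].
$$
We must show that $F(K)>1$. The one-species communities $(1)$ and $(K^2)$ give
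$$
F(t)\ge 1/t\quad(t\ge1),\qquad\qquad F(t)\ge K^2/t\quad(t\ge K^2).\tag{3}
$$

Next we claim that
$$
F(t)\ge\theta\min_i F(c_it)\qquad(t\ge C).\tag{4}
$$
Here each $c_it\ge1$, so the right-hand side is defined. Take any communities $\mathbf x^i\in T_{K^2}$ with $S_D(\mathbf x^i)\le c_it$, and pool them as in Lemma 2.3 to obtain $\mathbf x\in T_{K^2}$. The upper bound in that lemma, applied to $D$, gives $S_D(\mathbf x)\le t$. The lower bound, applied to $E$, then gives
$$
F(t)\ \ge\ \frac{S_E(\mathbf x)}t\ \ge\ \min_i\frac{S_E(\mathbf x^i)}{r_iE(\mathbf r)\,t}\ =\ \theta\min_i\frac{S_E(\mathbf x^i)}{c_it}.
$$
The finitely many $\mathbf x^i$ can be chosen independently of one another, so taking suprema proves (4).

Now start at $t_0=K\in[C,K^2]$. As long as $t_j\in[C,K^2]$, put $t_{j+1}=c_it_j$, where $i$ is chosen to minimize $F(c_it_j)$. By (4), every term of this sequence satisfies
$$
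F(K)\ge\theta^jF(t_j).
$$

If the sequence never leaves $[C,K^2]$, then (3) gives $F(K)\ge\theta^j/K^2$ for all $j$, so $F(K)>1$.

Otherwise, let $t_j$ be its first term outside $[C,K^2]$. Each step changes the term by a factor of at most $C$, which has two consequences. First, $t_j$ lies in $[1,C)$ or in $(K^2,CK^2]$, so $F(t_j)\ge1/C$ by (3). Second, the terms with index at most $k$ lie in $[K/C^k,\,KC^k]\subseteq[C,K^2]$, so $j>k$. Hence $F(K)\ge\theta^k/C>1$. $\square$

**Proposition 3.2.** *Let $D$ and $E$ be admissible. Then either $D(\mathbf r)\le E(\mathbf r)$ for all positive rational $\mathbf r$, or $D(\mathbf r)\ge E(\mathbf r)$ for all positive rational $\mathbf r$.*

Here $\mathbf r$ ranges over distributions of all lengths.

**Proof.** If not, then Lemma 3.1 applies both to the pair $(D,E)$ and to the pair $(E,D)$. So for some integer $K\ge2$, there are $\mathbf x,\mathbf y\in T_{K^2}$ with
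$$
S_D(\mathbf x)\le K<S_E(\mathbf x),\qquad S_E(\mathbf y)\le K<S_D(\mathbf y).
$$
Then $S_D(\mathbf x)<S_D(\mathbf y)$ but $S_E(\mathbf y)<S_E(\mathbf x)$, contradicting Lemma 2.4. $\square$

## 4. Characterization of the Hill numbers

**Proof of Theorem 1.3.** Lemma 1.4 shows that (ii) implies (i). Conversely, let $D$ satisfy (i).

Any positive rational distribution can be written as $\mathbf r=(k_1/k,\dots,k_n/k)$, with positive integers $k_i$ summing to $k$. Then $\mathbf r\circ(\mathbf u_{k_1},\dots,\mathbf u_{k_n})=\mathbf u_k$, so Lemma 2.1 gives $D(\mathbf r)\min_i k_i\le k\le D(\mathbf r)\max_i k_i$. That is,
$$
D_\infty(\mathbf r)\le D(\mathbf r)\le D_{-\infty}(\mathbf r).\tag{5}
$$

Consider the following subsets of $[-\infty,\infty]$:
$$
\begin{aligned}
A&=\{q: D(\mathbf r)\le D_q(\mathbf r)\text{ for all positive rational }\mathbf r\},\\
B&=\{q: D(\mathbf r)\ge D_q(\mathbf r)\text{ for all positive rational }\mathbf r\}.
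\end{aligned}
$$
They are closed, since each $D_q(\mathbf r)$ is continuous in $q$. They are nonempty, since $-\infty\in A$ and $\infty\in B$ by (5). They cover $[-\infty,\infty]$, by Proposition 3.2 applied to $D$ and $D_q$. As $[-\infty,\infty]$ is connected, there is some $q\in A\cap B$.

Thus $D=D_q$ on positive rational distributions. These are dense in each $\Delta_n^\circ$, so $D=D_q$ on $\Delta_n^\circ$ by continuity in positive probabilities. Finally, $D=D_q$ on all of $\Delta_n$ by absence-invariance. $\square$

**Remarks 4.1.**

(i) Continuity and absence-invariance of $D$ were used only in the last paragraph of the proof. So the other four axioms already force $D$ to agree with a single Hill number on all positive rational distributions.

(ii) In [7], Theorem 1.3 is deduced from a characterization of value measures (Theorem 7.3.4 there). The deduction can now be run the other way. Let $\bigl(\sigma\colon\Delta_n\times(0,\infty)^n\to(0,\infty)\bigr)_{n\geq1}$ be symmetric, absence-invariant, continuous in positive probabilities, and nondecreasing and homogeneous in its second argument. Suppose that $\sigma(\mathbf u_n,(1,\dots,1))=n$ and that
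$$
\sigma\bigl(\mathbf w\circ(\mathbf p^1,\dots,\mathbf p^n),\ \mathbf v^1\oplus\dots\oplus\mathbf v^n\bigr)=\sigma\Bigl(\mathbf w,\bigl(\sigma(\mathbf p^1,\mathbf v^1),\dots,\sigma(\mathbf p^n,\mathbf v^n)\bigr)\Bigr),
$$
where $\oplus$ is concatenation.

Put $D(\mathbf p)=\sigma(\mathbf p,(1,\dots,1))$. Then
$$D\bigl(\mathbf w\circ(\mathbf p^1,\dots,\mathbf p^n)\bigr)=\sigma\bigl(\mathbf w,(D(\mathbf p^1),\dots,D(\mathbf p^n))\bigr),$$
so $D$ is modular-monotone and satisfies the replication principle. It inherits the other four properties from $\sigma$. Hence $D=D_q$ for some $q$. Taking $\mathbf p^i=\mathbf u_{v_i}$ shows that $\sigma(\mathbf w,\mathbf v)$ equals the quantity $\sigma_q(\mathbf w,\mathbf v)$ of (1) whenever $\mathbf v$ has integer coordinates. This extends to rational $\mathbf v$ by homogeneity. It extends to all $\mathbf v$ because $\sigma$ is nondecreasing and $\sigma_q$ is continuous in $\mathbf v$.

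**Remark 4.2 (Earlier work).** The theorem, its axioms and the island interpretation are taken from Leinster [7], and we know of no other published proof. Several ingredients of the argument above have precedents.

The comparison of $\mathbf u_b\otimes\mathbf p$ with $\mathbf u_a$ in Lemma 2.1 is adapted from the proof of multiplicativity in Section 7.4 of [7]. Refining a rational distribution to a uniform one, as in (5), goes back to Shannon [10]. Lists with only two distinct entries serve as a measuring scale in the work of Kolmogorov [5] and de Finetti [2] on means, and again in Chapter 5 of [7].

The last part of Lemma 3.1 is a discrete maximum principle of the kind familiar from the gambler's ruin problem. In a related spirit, Kupper and Schachermayer [6] used a discrete Skorohod embedding to classify the law-invariant time-consistent risk measures, and Beiglböck, Pesenti and Sylvestre [1] have recently proved a two-period version. Those results concern the logarithmic counterparts of the power means, under a relevance hypothesis that excludes one of the two infinite orders.

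The closest precedent for the final step is due to Pasteczka ([9], Proposition 3). He identifies the homogeneous quasiarithmetic means by observing that they form a totally ordered family which the power means already fill. There, the means are assumed to be quasiarithmetic, and their comparability is obtained by solving functional equations. Here, comparability comes directly from the axioms (Lemma 3.1 and Proposition 3.2), and this step appears to be new.

Two other results bear on the route through means. Kiss and Shulman ([4], Theorem 9.1) prove Kolmogorov's theorem without continuity, for strictly increasing means. Mu, Pomatto, Strack and Tamuz [8] show that every monotone additive statistic of bounded random variables is a mixture of normalized cumulant generating functions. To apply either to Theorem 1.3, one would first have to construct a mean from $D$, and then treat the non-strict case or exclude the proper mixtures. Neither result is used above.
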